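# Divergence of the Normalized Learning Algorithms for Multi-Valued Neurons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A standard learning rule for the multi-valued neuron (MVN) divides each correction by the modulus of the weighted sum. Its finite convergence on separable data has been asserted for the original MVN and for the modified MVN with centered outputs. We show that both assertions are false. For either neuron, every $k\ge3$ and every compact interval of positive learning rates, we construct $k$-separable sets with inputs on the unit circle on which learning from Gaussian initial weights fails with probability arbitrarily close to one. The failure occurs for all rates in the interval and all orders of the samples within the epochs. For the modified MVN, we also prove that a continuous nonincreasing gain guarantees convergence if and only if it is bounded. The same criterion holds for the continuous MVN when the tolerance exceeds twice the attainable angular error, and the factor two is optimal.**

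*Keywords*—Complex-valued neural networks, Multi-valued neuron, Error-correction learning, Normalization, Divergence

## I. Introduction

The MVN classifies an input by the argument of a complex weighted sum [1], [2], [3]. Its input is $X=(1,x_1,\dots,x_n)$ with $|x_l|=1$, and its weighted sum is $z=W\cdot X$. Put $\varphi=\pi/k$ and $\varepsilon=e^{2i\varphi}$. The *original* discrete MVN has the activation function

$$P(z)=\varepsilon^j\quad\text{if } 2j\varphi\le\arg z<2(j+1)\varphi. \tag{1}$$

The *modified* MVN [7], [8] uses $Q(z)=P(e^{i\varphi}z)$, which places each output at the center of its sector. The *continuous* MVN [4] outputs $z/|z|$. It treats a sample as correct when the angular error is less than a tolerance $\lambda\in(0,\pi)$.

When a presented sample $X_r$ is incorrect, the weights are changed by

$$W_{r+1}=W_r+\frac{C_r\,g(|z_r|)}{n+1}\,\delta_r\overline{X_r}. \tag{2}$$

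Here $\delta_r$ is the desired output minus the actual output, and the real learning rates satisfy $0<C_{\min}\le C_r\le C_{\max}$. The *gain* $g$ is a positive, continuous, nonincreasing function on $(0,\infty)$. The *plain* rule has $g=1$. The *normalized* rule has $g(t)=1/t$. It was proposed by Aizenberg and Moraga [4], who used it in multilayer MVN networks. An *epoch* presents every sample once, in an order that may change from epoch to epoch.

*Definition 1.1:* A finite learning set for a discrete MVN is *$k$-separable* if some weighting vector gives nonzero weighted sums and the desired outputs on all samples. A finite learning set for the continuous MVN is *$\mu$-realizable* if some weighting vector gives nonzero weighted sums and angular errors at most $\mu$.

Finite convergence of the plain and normalized rules was stated in [3], [5]. Xu and Liang [7] identified an invalid inequality in the proofs and gave a counterexample for the original MVN with $k=2$. They observed that the correction in [6] needs complex rates that depend on an unknown solution. They left convergence with real rates open for four rules: plain and normalized, discrete and continuous. For the modified MVN, their Theorem 4.1 states that both the plain and the normalized rule converge.

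We answer their question for the two normalized rules and the plain continuous rule. We also show that the normalized half of their theorem fails for every $k\ge2$. The plain rule for the original discrete MVN is not treated here.

Section II gives a two-sample example in which every unbounded gain fails from a specially chosen initial vector. Section III proves convergence for bounded gains and finds the tolerance that the continuous MVN needs. Section IV contains the main result: for the discrete neurons with $k\ge3$, the normalized rule can fail from nearly all random initial weights, regardless of shuffling or of the choice of rates in $[C_{\min},C_{\max}]$.

Throughout, we put $w=(n+1)W$ and

$$[w,X]=\frac1{n+1}\sum_{l=0}^n w_lx_l=W\cdot X,\qquad \|w\|^2=[w,\overline w].$$

Every input then has norm one, and (2) adds $C_rg(|z_r|)\delta_r\overline{X_r}$ to $w$. The norm of this vector is called the *size* of the correction.

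## II. Example of the Normalized Learning

Consider the samples

$$X_1=(1,1,1),\qquad X_2=(1,-1,-1), \tag{3}$$

both with desired output $1$. The vector $W=(1,0,0)$ produces these outputs exactly.

*Theorem 2.1:* Let the neuron be the modified MVN with $k\ge2$ or the continuous MVN. Let the rate be constant and the gain unbounded. Then there is an initial vector from which learning on (3) never stops, in any order of presentation, and no weighted sum ever vanishes.

*Proof:* Put $\zeta=e^{i\varphi/2}$ for the modified MVN with odd $k$, and $\zeta=1$ otherwise. A weighted sum $t\zeta$ is correct for $t>0$. For $t<0$ its error is $1+e^{i\varphi}$ in the first case and $2$ in the second. In both cases the error is a positive multiple of $\zeta$.

We have $[X_1,\overline{X_2}]=-1/3$. Thus, if both weighted sums are real multiples of $\zeta$, they remain so. A correction replaces a negative coefficient $t$ by

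$$f(t)=t+c\,g(-t),$$

where $c>0$ is fixed, and subtracts one third of this increment from the other coefficient.

The map $f$ is an increasing homeomorphism from $(-\infty,0)$ onto $\mathbb R$, and $f(t)>t$. Hence the points $p_0=0$, $p_{m+1}=f^{-1}(p_m)$ decrease to $-\infty$.

Call a state *good* if its two coefficients, in some order, are $u<0$ and $v>-u/3$. Suppose also that $p_{m+1}<u<p_m$. During the next $m$ corrections the first coefficient stays negative, so the second stays positive. One more correction gives, with the roles exchanged,

$$(u',v')=(v-I/3,\ u+I),\qquad I=f^{m+1}(u)-u.$$

If $u\uparrow p_m$ and $v$ stays bounded, then $I\to\infty$. Thus $u'\to-\infty$ and $v'+u'/3=u+v/3+8I/9\to\infty$, so the new state is good.

Start from $(u,v)=(-\tau,\tau)$ with $\tau\in J_0=(1,\infty)$. Suppose that, for $\tau$ in an open interval $J_l$, the state after a fixed number of corrections is good and continuous in $\tau$, with $u$ unbounded below. By continuity, there are $m\ge1$ and $\tau_0\in J_l$ such that $u(\tau_0)=p_m$ and $p_{m+1}<u<p_m$ on a one-sided neighborhood of $\tau_0$.

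A sufficiently short such neighborhood $J_{l+1}$ has compact closure in $J_l$. It satisfies the same hypothesis after $m+1$ further corrections. Any point of the nonempty set $\bigcap_lJ_l$ gives the required initial vector. Exactly one sample is incorrect at each time, so the order is irrelevant. ■

## III. Comment and a Repair

In [7], the normalized rule is treated as the plain rule with rate $C_r/|z_r|$. The estimate (57) of that paper needs an upper bound on the rate, and no such bound is available after this substitution. The same obstacle prevents the use of perceptron theorems for variable steps [10], [11], whose hypotheses restrict large steps.

Bounding the gain removes the obstacle. The proof below is Novikoff's argument [9]. Its case $g=1$ for the modified MVN is the valid half of [7, Theorem 4.1]. For bounded $g$ we put $g(0)=\sup g$ and assign the output $1$ to $z=0$.

*Theorem 3.1:* Consider the modified MVN on $k$-separable sets, or the continuous MVN on $\mu$-realizable sets with $\lambda>2\mu$. Rule (2) makes finitely many corrections for all such sets, initial vectors, rates and orders if and only if $g$ is bounded.

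*Proof:* Necessity is Theorem 2.1. For sufficiency, we first find a unit vector $u$ and a number $\gamma\in(0,1]$ such that every correction satisfies

$$\operatorname{Re}(\overline\delta z)\le0,\qquad \operatorname{Re}(\overline\delta\,[u,X])\ge\gamma|\delta|. \tag{4}$$

The first inequality holds because the actual output is a closest admissible output to $z$.

For the modified MVN, rotate a solution slightly so that all weighted sums lie in the interiors of their sectors, and scale it to a unit vector $u$. Let $\gamma$ be the least distance from these sums to the boundaries. The function $\operatorname{Re}(\overline\delta\,\cdot)$ is nonnegative on the desired sector, which gives the second inequality.

For the continuous MVN, an angular error $\theta\in[\lambda,\pi]$ puts $\delta$ at angle $\pi/2-\theta/2$ from the desired output. Thus (4) holds for a unit $\mu$-realizing vector $u$, with

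$$\gamma=\sin(\lambda/2-\mu)\min_X|[u,X]|.$$

Let $S$ be the total size of the first $r$ corrections, and put $A=2C_{\max}g(0)+2\|w_1\|$. Expanding the squared norm and using (4), we obtain

$$\gamma^2S^2\le\|w_{r+1}-w_1\|^2\le AS.$$

Hence $S\le A/\gamma^2$, and all weighted sums have modulus at most $2A/\gamma$. Every error has modulus at least $\delta_0$, where $\delta_0=2\sin\varphi$ in the discrete case and $\delta_0=2\sin(\lambda/2)$ in the continuous case. Therefore

$$r\le\frac{A}{C_{\min}\,\delta_0\,\gamma^2\,g(2A/\gamma)}. \tag{5}$$

This proves sufficiency. ■

*Remark 3.1:* With the other quantities fixed, (5) is $O(\gamma^{-2})$ for the plain rule. It is $O(\gamma^{-3})$ for the clipped normalization $g(t)=1/\max(1,t)$.

*Example 3.1:* The condition $\lambda>2\mu$ cannot be relaxed. Put $\mu=\lambda/2$ and present cyclically the inputs

$$(1,1,1),\quad(1,1,-1),\quad(1,-1,-1),\quad(1,-1,1)$$

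with desired outputs $e^{i\mu},e^{-i\mu},e^{i\mu},e^{-i\mu}$. This set is $\mu$-realizable by $W=(1,0,0)$. Take $C_r=1$ and any gain with $g(1)=1$. Write $W=(\cos\mu,0,0)+\frac i3v\sin\mu$. Then $v$ has the cycle

$$(-1,0,-2)\to(1,2,0)\to(-1,0,2)\to(1,-2,0)\to(-1,0,-2).$$

At each presentation the weighted sum is the conjugate of the desired output, so the angular error equals $\lambda$.

## IV. Divergence from Random Initial Weights

The initial vector in Theorem 2.1 is chosen with infinite precision. One might therefore expect random initialization or shuffling to restore convergence. The next theorem shows that they do not.

*Theorem 4.1:* Fix $k\ge3$, numbers $0<C_{\min}\le C_{\max}$, and either the original or the modified MVN. Use the normalized rule in epochs.

(a) There are a $k$-separable set of $4k+5$ samples and a nonempty open set of initial vectors from which learning never stops. This holds for all rates in $[C_{\min},C_{\max}]$ and all orders within the epochs. No weighted sum vanishes, and the norm of the weights tends to infinity.

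(b) For every $p<1$ there is a $k$-separable set with the following property. Let the entries of $W_1$ be independent centered circular complex Gaussians with a common variance at least $1/(n+1)$. With probability at least $p$, no choice of rates in $[C_{\min},C_{\max}]$ and of orders within the epochs leads to a solution.

The idea is to make the algorithm do the fine tuning itself. When the weights have order $\rho$, ordinary corrections have order $1/\rho$. Certain samples, the *guides*, are held within $O(1/\rho)$ of their sector boundaries. The weighted sum of another sample, the *trigger*, is a linear combination of theirs, so it is confined to a strip of that width.

Four *drivers* move the trigger along the strip toward zero. It becomes incorrect only at modulus of order $1/\rho$, and so produces a correction of order $\rho$. The process then repeats at a larger scale.

### A. The learning set

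Put $\psi=\varphi$ for the original MVN and $\psi=0$ for the modified MVN. Define

$$\nu=ie^{-i\psi},\qquad \xi(z)=\operatorname{Re}(e^{i\psi}z).$$

Then $\xi(\nu)=0$ and $\operatorname{Im}\nu=\cos\psi\ge1/2$.

We describe a sample by a vector $Y$ with entries on the unit circle and a desired sector $\Sigma$ of opening $2\varphi$. Let $e^{i\theta}$ be the central direction of $\Sigma$. If $z=[w,Y]\in\varepsilon^s\Sigma$, the correction is

$$C_r\,e^{i(\theta-\psi)}(1-\varepsilon^s)\,\overline Y/|z|. \tag{6}$$

Rotating $Y$ and $\Sigma$ together leaves (6) unchanged. Dividing both by the zeroth entry $Y_0$ therefore gives an ordinary MVN sample, provided that

$$\Sigma/Y_0\ \text{ has an edge in a direction } e^{i(\varphi-\psi)}\varepsilon^j. \tag{7}$$

The convention on sector edges will not matter.

A sample has *type* $+$ if $\Sigma$ lies between the arguments $0$ and $2\varphi$. It has *type* $-$ if $\Sigma$ lies between $\pi-2\varphi$ and $\pi$. Suppose that a sample has type $\pm$ and $|\arg(\pm z)|<2\varphi$. Then it is correct for $\operatorname{Im}z>0$ and incorrect for $\operatorname{Im}z<0$. For both types, its correction is

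$$\frac{2C_r\sin\varphi}{|z|}\,\nu\overline Y. \tag{8}$$

We choose parameters in the following order: $B\ge4$ large, $\alpha>0$ small, $\kappa>0$ small, $n\ge\kappa^{-6}$, and $\rho_0$ large. The symbols $c$, $O(\cdot)$ and $\asymp$ involve positive constants that depend only on $k,C_{\min},C_{\max},B$. Constants in $O_\alpha(\cdot)$ may also depend on $\alpha$.

Let $m=4k$. Put $s_a=1$ for $1\le a\le2k$ and $s_a=-1$ for $2k<a\le m$. Define

$$u_a=s_a\varepsilon^a,\qquad \beta_a=\frac{\sqrt{m-2}+2\operatorname{Re}(\overline{u_a}e^{i\alpha})}{m},\qquad \omega=-e^{i\alpha^4}.$$

Since $k\ge3$, we have $\sum u_a=\sum u_a^2=0$. Consequently,

$$\beta_a\asymp1,\qquad \sum\beta_a^2=1,\qquad \sum\beta_au_a=e^{i\alpha}. \tag{9}$$

There are five *special* coordinates, numbered $0,\dots,4$. The remaining *main* coordinates are labeled by the sign vectors $\sigma\in\{\pm1\}^{m+2}$, each used equally often. On the main coordinates, define recursively

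$$G_1=\sigma_1,\qquad T_a=\sum_{l\le a}\beta_lG_l,\qquad G_{a+1}=i\sigma_{a+1}T_a/|T_a|,$$

and put $D_j=i\sigma_{m+j}\omega T_m$ for $j=1,2$. Then $|T_a|^2=\sum_{l\le a}\beta_l^2$. On the special coordinates, put $G_a=e^{i(\psi-\varphi)}u_a$ and $D_j=0$. By (9), every entry of

$$T=\sum_a\beta_aG_a \tag{10}$$

has modulus one.

On the main coordinates, each of $G_1,\dots,G_m,D_1,D_2$ is odd in a sign on which its predecessors do not depend. Their Gram matrix therefore differs from the identity by $O(1/n)$. Set

$$F_j^\pm=\frac{\omega T\pm D_j}{\sqrt2},\qquad U=\sum_a\frac{s_a}{\beta_a}\overline{G_a}+\frac{\overline{D_1}+\overline{D_2}}{\alpha}.$$

Up to $O_\alpha(\kappa^3)$, we have $[U,G_a]=s_a/\beta_a$, $[U,T]=0$ and $[U,D_j]=1/\alpha$.

At each main coordinate, $F_j^+$ and $F_j^-$ are perpendicular complex numbers of modulus one. Hence there are real functions $\theta_\pm$ of the coordinate such that the vectors

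$$U_\pm=-i\nu\theta_\pm\overline{F_1^\pm}$$

satisfy $U_++U_-=2U$ there. Put $U_\pm=U$ on the special coordinates. Then $\|U_\pm\|=O(1/\alpha)$.

The learning set consists of the following samples.

- The *guides* are the vectors $G_a$, with type $s_a$.
- The *trigger* is $T$, with desired sector between the arguments $\alpha-2\varphi$ and $\alpha$.
- The *drivers* are four vectors $Y_j^\pm$, with type $\pm$. On the main coordinates,
$$Y_1^\pm=e^{i\kappa\theta_\pm}F_1^\pm,\qquad Y_2^\pm=e^{\mp i\kappa^2}F_2^\pm.$$
On the special coordinates $Y_j^\pm=\pm e^{i(\psi-\varphi)}$, except that the $l$-th driver has its sign reversed in coordinate $l$, for $l=1,\dots,4$.

All these samples satisfy (7). We also have the norm estimates

$$\nu\overline{Y_1^\pm}=\nu\overline{F_1^\pm}+\kappa U_\pm+O_\alpha(\kappa^2),\qquad Y_2^\pm=e^{\mp i\kappa^2}F_2^\pm+O(\kappa^3). \tag{11}$$

The set is $k$-separable. Indeed, the guides are linearly independent, so we may give them the weighted sums $Hs_a/\beta_a+\beta_ae^{i\alpha/2}$. These are correct for large real $H$, and by (10) the trigger has the correct sum $e^{i\alpha/2}$. Adding opposite numbers to $w_0$ and $w_l$ changes only the weighted sum of the $l$-th driver. The drivers can therefore be made correct as well.

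### B. One round of learning

Write

$$y_a=\operatorname{Im}[w,G_a],\qquad b=[w,T],\qquad d_j=[w,D_j].$$

By (10), the identity $\operatorname{Im}b=\sum\beta_ay_a$ is exact.

Let $V$ be the real span of the vectors $\nu\overline{G_a}$, $\overline T$ and $\nu\overline{D_j}$. It contains all complex multiples of $\overline T$, and hence the vectors $\nu\overline{F_j^\pm}$. On $V$, the functionals $y_a$, $\xi(b)$ and $\operatorname{Im}d_j$ return the coefficients of the spanning vectors multiplied by $\cos\psi$, up to an operator error $O(1/n)$. On $U$ they are $O_\alpha(\kappa^3)$. It follows that

$$\|w-\rho U\|=O\Big(\operatorname{dist}(w-\rho U,V)+\max_a|y_a|+|\xi(b)|+\max_j|\operatorname{Im}d_j|\Big)+O_\alpha(\kappa\rho). \tag{12}$$

*Definition 4.1:* The vector $w$ is *$\rho$-ready* if

$$\operatorname{dist}(w-\rho U,V)\le\sqrt\alpha\,\rho,\qquad |\operatorname{Im}d_j|\le\sqrt\alpha\,\rho, \tag{13}$$

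$$|y_a|\le B\alpha\rho,\qquad \alpha^2\rho/B\le\xi(b)\le B\alpha^2\rho \tag{14}$$

for all $a$ and $j$.

*Lemma 4.1:* The parameters and a number $c_0>0$ can be chosen so that the following holds for all admissible rates and epoch orders. If $w$ is $\rho$-ready at some moment, with $\rho\ge\rho_0$, then after finitely many further corrections it is $\rho'$-ready for some $\rho'\ge(1+c_0)\rho$. Meanwhile no weighted sum vanishes, and

$$\|w-\rho U\|\le\alpha^{1/3}\rho. \tag{15}$$

*Proof:* By (12)–(14), inequality (15) holds initially. We argue up to and including the first correction that might violate it. Step 4 will show that no correction does. Put $h=1/\rho$. Incomplete epochs at the ends of a time interval contribute a bounded number of corrections, which the estimates absorb.

**Guides and drivers.** Under (15), the weighted sum of a guide is $\rho(s_a/\beta_a+O(\alpha^{1/3}))$. That of a driver is $\rho(\pm1/(\sqrt2\alpha)+O(1))$. Thus (8) applies to all of them. Since $\nu\overline\omega=-\nu e^{-i\alpha^4}$, we obtain two facts.

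- **(G)** A correction of guide $a$ has size $\asymp h$. It raises $y_a$ and $\operatorname{Im}b$ by $\asymp h$. It changes $\xi(b)$ and the other $y_l$ by $O(\kappa^3h)$.
- **(D)** A driver correction has size $\asymp\alpha h$. It lowers every $y_a$ by $\asymp\alpha h$ and lowers $\xi(b)$ by $\asymp\alpha^5h$.

By (11),

$$\operatorname{Im}[w,Y_1^++Y_1^-]=\sqrt2\operatorname{Im}(\omega b)+O_\alpha(\kappa\rho),$$

$$\operatorname{Im}[w,Y_2^++Y_2^-]=\sqrt2\cos(\kappa^2)\operatorname{Im}(\omega b)-\sqrt2\sin(\kappa^2)\operatorname{Re}d_2+O_\alpha(\kappa^3\rho).$$

Here $\operatorname{Re}d_2\asymp\rho/\alpha$. If $\xi(b)\ge0$ and $\operatorname{Im}b\ge-2$, then $\operatorname{Im}(\omega b)\le-c\alpha^4\xi(b)+O(1)$.

Consider an epoch in which all corrections have size $O_\alpha(h)$. If neither driver of a pair is corrected, the corresponding displayed sum is at least $-O_\alpha(h)$. This gives a third fact.

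- **(A)** In such an epoch, if $\xi(b)\ge0$ and $\operatorname{Im}b\ge-2$, a driver of pair 2 is corrected. If also $\xi(b)\ge\alpha^2\rho/(4B)$, a driver of pair 1 is corrected too.

**The trigger.** Let $\Sigma$ be its desired sector. If $b\in\varepsilon^s\Sigma$ with $1\le s\le k-1$, then (6) moves $b$ in the direction

$$-\nu e^{i(\alpha+(s-1)\varphi)}. \tag{16}$$

The value of $\xi$ on this direction is $\sin(\alpha+(s-1)\varphi)>0$. Thus trigger corrections never lower $\xi(b)$.

While $\xi(b)>0$, we have $-\pi/2-\psi<\arg b<\pi/2-\psi$. Trigger errors are then of two kinds.

An *upper error* has $\arg b\ge\alpha$. In this case $(s-1)\varphi<\pi/4$. By (16), the correction lowers every $y_a$ by at least $c$ times its size.

A *lower error* has $\arg b\le\alpha-2\varphi$. In this case $b\in\varepsilon^{-j}\Sigma$, where $j\ge1$ and

$$2j\varphi<\pi/2+\psi+\alpha. \tag{17}$$

Put $L(z)=\operatorname{Im}(e^{i(2\varphi-\alpha)}z)$. At a lower error, $L(b)\le0$. The correction has direction $\nu e^{i(\alpha-(j+1)\varphi)}$, on which $L$ equals

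$$\cos(\psi+(j-1)\varphi)\ge\cos(5\pi/12+\alpha/2)\ge c.$$

If lower errors are possible at all, (17) also gives $L(\nu)=\cos(2\varphi-\psi-\alpha)\ge0$.

Steps 1 and 2 below last $O(\rho^2)$ epochs. By (G) and (D), $\xi(b)$ loses only $O(\alpha^5\rho)$ in that time. Hence $\xi(b)\ge\alpha^2\rho/(2B)$ throughout these two steps, and every trigger correction in them has size $O_\alpha(h)$.

**Step 1: recovery from below.** We follow the process until $\operatorname{Im}b\ge-1$, for at most $\rho^2$ epochs. There are no upper errors in this period.

Suppose that lower errors occur. Guide and driver corrections can decrease $L(b)$ by only $O(\alpha\rho)$ in total, and initially $|b|=O(\alpha\rho)$. Since $L(b)\le0$ at every lower error, the trigger corrections have total size $O(\alpha\rho)$.

While $\operatorname{Im}b<-1$, some $y_a$ is less than $-c$. Thus every epoch corrects a guide, and the guides and drivers together raise $\operatorname{Im}b$ by at least $ch$ per epoch. In $\rho^2$ epochs they would raise it by $c\rho$, which exceeds $O(\alpha\rho)$. Therefore $\operatorname{Im}b\ge-1$ is reached earlier.

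A guide's own correction leaves $y_a\le O(h)$, and all other changes of $y_a$ total $O(\alpha\rho)$. Hence, throughout this step,

$$|y_a|=O(\alpha\rho),\qquad |b|=O(\alpha\rho). \tag{18}$$

**Step 2: alignment of the guides.** When $-2\le\operatorname{Im}b\le-1/2$, the trigger is correct and $\operatorname{Im}b$ rises from epoch to epoch, as above. Thus $\operatorname{Im}b\ge-2$ persists, and there are no lower errors. By (A), every epoch corrects a driver.

Apart from its own corrections, each $y_a$ now loses at least $c\alpha h$ per epoch. Once it is below $1$, it stays below $2$. By (18), all the $y_a$ are below $2$ within $O(\rho^2)$ epochs.

An upper error requires $\operatorname{Im}b\ge\xi(b)\sin\alpha$, and hence $y_a>2$ for some $a$. This guide has not been corrected since the beginning of Step 2, while every upper correction has lowered $y_a$. The upper corrections therefore have total size $O(\alpha\rho)$. Together with $\sum\beta_ay_a\ge-2$, this shows that (18) remains valid.

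Once all $y_a$ are below $2$, they are all $O(1)$ in modulus, and the trigger is correct. By (G) and (D), after another $O(\rho/\alpha)$ epochs we have

$$-O(\alpha h)\le y_a\le O(h)\quad\text{for all }a. \tag{19}$$

For the lower bound, note that a guide that turns negative is presented within two epochs. It has lost only $O(\alpha h)$ by then, and its correction adds at least $ch$.

**Step 3: the large correction.** We continue until the next trigger correction. As long as $\xi(b)\ge0$, facts (G), (D) and (A) preserve (19), and $\xi(b)$ falls by $\asymp\alpha^5h$ per epoch.

Each guide is corrected at least once in every $O(1/\alpha)$ epochs. After such a correction, (G), (D) and (19) give

$$\operatorname{Im}b\ge c_1h$$

until the end of the next epoch, for a constant $c_1>0$. Over this whole period, $\xi(b)$ changes by only $O(\alpha^4h)$.

Suppose that $\xi(b)$ falls to $c_1h/(4\alpha)$ with no trigger correction. Since $\operatorname{Re}b\le2\xi(b)+O(h)$, the next guide correction makes $\arg b>\alpha$ for a full epoch. The trigger is therefore corrected before $\xi(b)$ reaches $c_1h/(8\alpha)$.

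In every case, then, the next trigger correction occurs within $O(\rho^2/\alpha^4)$ epochs, and at that moment $\xi(b)\ge ch/\alpha$. By (19), $|\arg b|=O(\alpha)$. So this is an upper error with $s=1$, and

$$ch/\alpha\le|b|\le\operatorname{Im}b/\sin\alpha=O(h/\alpha).$$

The correction thus has size $\asymp\alpha\rho$, and it moves $b$ in the direction $-\nu e^{i\alpha}$. We end the round immediately after it. At that moment,

$$|y_a|=O(\alpha\rho),\qquad \xi(b)\asymp\alpha^2\rho. \tag{20}$$

The constants in (G), (D), (19) and (20) do not depend on $B$. We can therefore fix $B$ so that (20) implies (14) at every scale $\rho'\in[\rho,2\rho]$.

During this step, $\xi(b)$ passes from $\alpha^2\rho/(2B)$ to $\alpha^2\rho/(4B)$. This takes at least $c\rho^2/\alpha^3$ epochs, each of which corrects pair 1 by (A). The total size $S$ of the corrections of pair 1 in the round thus satisfies

$$S\ge c\rho/\alpha^2. \tag{21}$$

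The total size of all corrections in the round is $O_\alpha(\rho)$, and (18) holds throughout.

**Step 4: growth of the scale.** Consider any time interval within the round. Let $S_\pm$ be the total sizes of the corrections of $Y_1^\pm$ in it. Over this interval, $\operatorname{Im}d_1$ changes by

$$(S_+-S_-)\cos\psi/\sqrt2+O_\alpha(\kappa\rho).$$

Hence $|S_+-S_-|\le\rho$, by (15).

Split each driver correction according to (11), and call the multiple of $\nu\overline{F_j^\pm}$ its *principal part*. The principal parts lie in $V$, as do all guide and trigger corrections. The remaining parts add up to

$$\kappa(S_+U_++S_-U_-)+O_\alpha(\kappa^2\rho)=\kappa(S_++S_-)U+O(\kappa\rho/\alpha). \tag{22}$$

The principal parts of pair $j$ move $\operatorname{Im}d_j$ up for type $+$ and down for type $-$. By (18), the driver of type $+$ can be corrected only when $\operatorname{Im}d_j\le O(\alpha\rho)$. The driver of type $-$ can be corrected only when $\operatorname{Im}d_j\ge-O(\alpha\rho)$. These parts therefore cannot increase $|\operatorname{Im}d_j|$ while it exceeds $\sqrt\alpha\rho/2$.

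By (22), all other contributions to $\operatorname{Im}d_j$ sum to $O(\kappa\rho/\alpha)$ over any interval. Thus, throughout the round,

$$|\operatorname{Im}d_j|\le\sqrt\alpha\,\rho+O(\kappa\rho/\alpha). \tag{23}$$

Equations (12), (18), (22) and (23) now give $\|w-\rho U\|=O(\sqrt\alpha\rho)$. So (15) is never violated. No weighted sum vanishes, by (15) and because $\xi(b)>0$.

Finally, put $\rho'=\rho+\kappa S$, which is at most $2\rho$. By (22), at the end of the round,

$$\operatorname{dist}(w-\rho'U,V)\le\sqrt\alpha\,\rho+O(\kappa\rho/\alpha). \tag{24}$$

On the other hand, (21) gives

$$\sqrt\alpha\,\rho'\ge\sqrt\alpha\,\rho+c\kappa\rho/\alpha^{3/2}.$$

For small $\alpha$, this exceeds the right sides of (23) and (24). Hence $w$ is $\rho'$-ready, and $\rho'\ge(1+c\kappa/\alpha^2)\rho$. ■

### C. Proof of Theorem 4.1

Let $\mathcal R$ be the set of vectors that are $\rho$-ready for some $\rho\ge\rho_0$. The vector $\rho_0(U+\alpha^2\overline T)$ satisfies (13) and (14) strictly, so $\mathcal R$ has nonempty interior. From any point of $\mathcal R$, Lemma 4.1 applies indefinitely. The scale tends to infinity, and by (15) so does $\|w\|$. This proves (a).

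For (b), let $H_1,\dots,H_M$ be the rows of a Hadamard matrix whose first column consists of ones, where $M$ is a power of two. Replace each ordinary sample $X$ from (a) by the $M$ samples $X\otimes H_l$, with the same desired output. Their entries have modulus one, and their zeroth entry is $1$.

Write $w=\sum_lw^{(l)}\otimes H_l$. Then

$$[w,X\otimes H_l]=[w^{(l)},X],$$

and a correction of this sample changes only $w^{(l)}$, by the same normalized rule. The new set is therefore $k$-separable. Learning on it consists of $M$ separate copies of the process in (a), and no solution is reached if even one copy starts in $\mathcal R$.

If the entries of $W_1$ have variance $1/(n+1)$, the initial vectors $w^{(l)}$ are independent standard complex Gaussians for our norm. Each lies in $\mathcal R$ with a probability $q>0$ that does not depend on $M$. A larger variance cannot lower this probability, because $\mathcal R$ is closed under multiplication by real numbers greater than one. Learning thus fails with probability at least $1-(1-q)^M$, which exceeds $p$ for large $M$. ■

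*Remark 4.1:* Theorem 4.1 concerns worst-case data in exact arithmetic. The construction has many inputs and a small margin, and it uses the exact relation (10). Its inputs need not be $k$-th roots of unity. We do not know whether divergence with positive probability persists for generic data. We also do not know whether it occurs for the continuous MVN with $\lambda>2\mu$, where Theorem 2.1 supplies only special initial vectors.

## V. Conclusions

For every $k\ge3$, normalized learning can fail on separable data with probability arbitrarily close to one. Centering the outputs, shuffling the epochs and varying the rate within a prescribed positive interval do not prevent this. For the modified MVN, replacing $|z|$ by $\max(1,|z|)$ in the denominator restores finite convergence. The same replacement works for the continuous MVN when $\lambda>2\mu$, and this condition is sharp for both the clipped rule and the plain rule.
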